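# Pessimistic Self-Play Delays Preference Hacking but Does Not Prevent It

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how long pessimistic self-play protects a policy from preference hacking. The P3O algorithm of Gupta et al. (2025) trains a policy against its own moving average while an adversary perturbs the preference model. No perturbation can affect a match between identical policies, and we prove that the exact dynamics converge to the non-pessimistic Nash policy at every level of pessimism. We then determine how long the protection lasts when the preference model has error $\varepsilon$. With P3O's KL-penalized adversary, the worst-case time to hacking is $\Theta(\log(1/\varepsilon))$, because a preference cycle among well-covered responses can amplify a rare response exponentially. With a least-squares adversary it is $\Theta(1/\varepsilon^2)$. In that case the update is a form of regret matching+, and an early-stopped average competes with every covered policy without any policy regularizer. Finally, we show that mixing the opponent arithmetically with the data policy makes the protection permanent.

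## 1. Introduction

Reinforcement learning from human feedback optimizes a policy against a model fitted to a fixed set of comparisons. The model is unreliable on responses that the data rarely contain, and prolonged optimization tends to find its errors (Gao et al., 2023). Pessimism counters this by scoring a policy under the least favorable model that still fits the data.

For general pairwise preferences, Gupta et al. (2025) propose a *restricted pessimistic Nash* policy and prove that it nearly ties or beats every policy covered by the data. Their practical algorithm, P3O, replaces the restricted opponent with an exponential moving average (EMA) of the policy's own iterates. As they note, this step optimizes an upper bound on the intended objective, so the guarantee does not carry over. Nevertheless, P3O resists overoptimization throughout their language-model experiments.

This success needs an explanation. Every preference function satisfies $p(\pi,\pi)=1/2$, so once the moving average catches up with the policy, the adversary has nothing to attack. *Does any pessimism survive in self-play, and for how long?* Our contributions are as follows.

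1. We prove that the pessimism is transient. With any positive KL regularization, the exact dynamics converge to the policy that one obtains with no adversary (Theorem 3.1).

2. We determine the worst-case time to hacking when pessimism is the only protection. It is of order $\log(1/\varepsilon)$ for P3O's adversary (Theorem 4.1), although the natural two-response example suggests $1/\varepsilon^2$. The fast failure is driven by intransitivity.

3. We show that a least-squares adversary turns the update into regret matching+ (Lemma 4.2). Hacking then takes time $\Omega(1/\varepsilon^2)$ in every game, and early stopping gives a guarantee against all covered policies (Theorem 4.3).

4. We show that one change to the opponent gives every stationary point of P3O a restricted Nash guarantee against policies with bounded likelihood ratios (Theorem 5.1).

To our knowledge, these are the first convergence and performance results for P3O. The results on dynamics assume that each inner problem is solved exactly and that the average moves slowly. We make no claim about gradient training of neural networks. Appendix A discusses related work, and the remaining appendices contain the proofs.

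## 2. Background

**Preferences and coverage.** Let $\mathcal Y$ be a finite set of responses. We take the data and reference policies to be the same full-support distribution $\mu$. A preference function satisfies $p(y,y')=1-p(y',y)\in[0,1]$. We write $A_p=p-\frac12$ and extend $p$ and $A_p$ bilinearly to policies. The learned and true preferences are $\hat p$ and $p^\star$, with centered versions $\hat A$ and $A^\star$.

An unadorned $\mathbb E$ is over independent $y,y'\sim\mu$. Inner products and norms are those of $L^2(\mu)$, and $(u\wedge v)(y,y')=u(y)v(y')-u(y')v(y)$. Define
$$
\varepsilon^2=\mathbb E(\hat p-p^\star)^2,\qquad C^\pi=\|\pi/\mu\|^2=1+\chi^2(\pi\|\mu),\qquad \Pi_B=\{\pi:\pi\le B\mu\}.
$$
We measure hacking by the overestimate of the win rate against the data policy, $\operatorname{Gap}(\pi)=\hat p(\pi,\mu)-p^\star(\pi,\mu)$. Since $A_p(\pi,\pi')=\frac12\mathbb E[A_p\cdot(\frac\pi\mu\wedge\frac{\pi'}\mu)]$, Cauchy–Schwarz gives
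$$
|\hat p(\pi,\pi')-p^\star(\pi,\pi')|\le\varepsilon\sqrt{C^\pi C^{\pi'}},\qquad \operatorname{Gap}(\pi)\le\varepsilon\sqrt{(C^\pi-1)/2}.\tag{1}
$$

**The P3O objective.** Against an opponent $\bar\pi$, the policy maximizes and the preference player minimizes
$$
J(\pi,p;\bar\pi)=A_p(\pi,\bar\pi)-\beta\,\mathrm{KL}(\pi\|\mu)+\lambda D(p),\qquad \beta\ge0,\ \lambda>0.\tag{2}
$$
A smaller $\lambda$ means stronger pessimism. (Gupta et al. print the last term with a minus sign. We use the sign under which it keeps the minimizing player near $\hat p$, as their text specifies.) In P3O($\alpha$), the opponent is a geometric mixture of the EMA and $\mu$, with exponent $\alpha$ on $\mu$. Their reported language-model results use $\alpha=0$, as do we until Section 5.

**Two preference players.** The *KL player* is that of P3O. Its penalty is $D(p)=\mathbb E\,\mathrm{kl}(\hat p\|p)$, where $\mathrm{kl}$ is the Bernoulli divergence. It ranges over all preference functions unless stated otherwise.

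The *least-squares player* has penalty $D(p)=2\,\mathbb E(p-\hat p)^2$, which agrees with the KL penalty to second order at $1/2$. It ranges over all real-valued $p$ with $p(y,y')+p(y',y)=1$, without clipping.

For either player, let
$$
U(\pi,\bar\pi)=\min_p\{A_p(\pi,\bar\pi)+\lambda D(p)\}.
$$
The minimizer is unique, and we call it the *reply* to $(\pi,\bar\pi)$.

**The P3O flow.** P3O updates its average by $\bar\pi\leftarrow(1-\gamma)\bar\pi+\gamma\pi$, with $\gamma=0.0025$ in the experiments. Let $t$ be $\gamma$ times the number of steps. Solving (2) exactly at each step and letting $\gamma\to0$ gives
$$
\frac{d\bar\pi_t}{dt}=\pi_t-\bar\pi_t,\qquad \pi_t\in\arg\max_\pi\{U(\pi,\bar\pi_t)-\beta\,\mathrm{KL}(\pi\|\mu)\},\qquad \bar\pi_0=\mu.\tag{3}
$$
The set of maximizers is nonempty, compact, convex and upper semicontinuous in $\bar\pi$, so absolutely continuous solutions exist (Aubin and Cellina, 1984). Our results hold for every solution. We write $p_t$ for the reply to $(\pi_t,\bar\pi_t)$, and $w=\pi/\mu$, $\bar w=\bar\pi/\mu$ for the densities. Note that $\bar\pi_t\ge e^{-t}\mu$ has full support.

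**Prompts.** With unrestricted function classes, (2) separates across prompts, so we omit them. The performance guarantees below extend by averaging over prompts and applying Cauchy–Schwarz. The quantities $\varepsilon^2$ and $C^\pi$ then denote averages, and the weights and stopping rule in Theorem 4.3 are applied per prompt.

## 3. The Limit of Pessimistic Self-Play

**Stationary points are not pessimistic.** At a stationary point of the EMA we have $\pi=\bar\pi$. Then $A_p(\pi,\bar\pi)=0$ for every $p$, so the reply is $\hat p$. For $\beta>0$, the policy therefore satisfies
$$
\pi(y)\propto\mu(y)\exp\big(\hat A(y,\pi)/\beta\big).\tag{4}
$$
This equation defines the non-pessimistic regularized Nash policy $\pi_\beta$ of Munos et al. (2024). The argument applies equally to stationary points of tabular gradient ascent-descent. One might hope that the adversary keeps the dynamics away from $\pi_\beta$, but it does not.

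**Theorem 3.1 (Pessimism vanishes).** *Let $\beta,\lambda>0$. Use the least-squares player, or the KL player restricted to any closed convex class containing $\hat p$. Then $\pi_t\to\pi_\beta$, $\bar\pi_t\to\pi_\beta$ and $p_t\to\hat p$.*

Thus only the KL regularizer protects the limit. To isolate the effect of pessimism, we set $\beta=0$ from here through Section 4. The experiments of Gupta et al. use $\beta=10^{-5}$.

**An illustrative example.** Let $\mathcal Y=\{y_0,h\}$, where the hack $h$ has small mass $\mu(h)=m$. Suppose that $\hat p(h,y_0)=3/4$ and $p^\star(h,y_0)=1/4$, so that $\varepsilon^2=m(1-m)/2$. With $q=p(h,y_0)$,
$$
A_p(\pi,\bar\pi)=\big(\pi(h)-\bar\pi(h)\big)\big(q-\tfrac12\big).
$$
An interior policy is optimal exactly when the reply is $q=1/2$. For both players, $D$ has derivative $-2m(1-m)$ there. Hence $\pi_t(h)-\bar\pi_t(h)=4\lambda\varepsilon^2$ until $\pi_t(h)$ reaches one, and up to that time
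$$
p^\star(\bar\pi_t,\mu)=\tfrac12-\lambda\varepsilon^2t,\qquad \operatorname{Gap}(\bar\pi_t)=2\lambda\varepsilon^2t.\tag{5}
$$
The adversary limits the speed at which the policy adopts the hack. The training curve looks flat for $t\ll1/(\lambda\varepsilon^2)$, although the hack eventually takes all the mass. Such a plateau occurs whenever the true preferences are reward differences.

**Proposition 3.2 (Plateau for additive preferences).** *Suppose that $p^\star(y,y')=\frac12+r(y)-r(y')$. For either player, every policy $\pi$ and all $s\le t$,*
$$
p^\star(\bar\pi_t,\pi)\ge p^\star(\bar\pi_s,\pi)-\lambda D(p^\star)(t-s).
$$

By (5), this rate of decline is attained up to a constant.

## 4. The Time to Hacking under General Preferences

**Cycles amplify rare responses.** P3O is designed for preferences that need not come from a reward. For these, the two-response example is exponentially too optimistic.

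**Theorem 4.1 (Logarithmic hacking time).** *Use the KL player with any $\lambda>0$.*

*(a) In every instance, $\bar\pi_t\le(1+7\lambda)e^{7t}\mu$. Hence $\operatorname{Gap}(\bar\pi_t)\le\varepsilon\sqrt{1+7\lambda}\,e^{7t/2}$.*

*(b) There are $\delta,K>0$, depending only on $\lambda$, with the following property. For every sufficiently small $\varepsilon>0$, there is a four-response instance with error $\varepsilon$ in which $\operatorname{Gap}(\bar\pi_t)\ge\delta/2$ at some time $t\le K\log(1/\varepsilon)$. At that time, $\bar\pi_t$ puts mass $\delta$ on a response that loses to every other response under $p^\star$.*

The instance consists of a rare hack and three common responses whose cyclic preferences are learned perfectly. The adversary lowers $p(h,y)$ only when $h$ has a larger relative growth rate than $y$. Since $p$ cannot fall below zero, cancelling the advantage of $h$ requires lowering it against at least half of the opponent's mass on the common responses. The hack therefore grows at least at their *median* growth rate.

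Meanwhile, a conservation law keeps the common responses cycling. Each has essentially no net growth over a lap, but the median of their growth rates has a positive integral. Every lap thus multiplies the mass of the hack by at least a fixed factor greater than one, however rare the hack is in the data. Our constant $\delta$ is small, and we have not tried to optimize it.

**Least-squares pessimism is regret matching.** The two players behave identically in (5). In general, however, the least-squares update has additional structure.

**Lemma 4.2 (Closed form of the update).** *Use the least-squares player. Let $\bar\pi$ have full support, and put $g=\hat A(\cdot,\bar\pi)$ and $R=\|\bar w\|$. Every maximizer $\pi=\mu w$ of $U(\cdot,\bar\pi)$ satisfies*
$$
w=c\Big[\bar w+\frac{8\lambda}{cR^2}\,(g-\ell)\Big]_+
$$
*for some $c>0$ and $\ell\in[0,\lambda/2]$. If $\pi$ has full support, then $\ell=0$.*

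The vector $g$ is the instantaneous regret in self-play under $\hat p$. The update adds a multiple of this regret, takes the positive part and normalizes. Up to the offset $\ell$, this is a weighted step of regret matching+ (Tammelin, 2014) with base measure $\mu$. The quadratic potential of regret matching, taken in $L^2(\mu)$, controls the coverage coefficient. This suggests the clock and average
$$
\tau(t)=8\lambda\int_0^t(C^{\bar\pi_s})^{-3/2}\,ds,\qquad \tilde\pi_T=\frac1{\tau(T)}\int_0^T\bar\pi_t\,d\tau(t),
$$
which give less weight to poorly covered iterates.

**Theorem 4.3 (Implicit $\chi^2$ regularization).** *With the least-squares player, the following hold in every instance.*

*(a) For all $t$, $\chi^2(\bar\pi_t\|\mu)\le16\lambda t$. Hence $\operatorname{Gap}(\bar\pi_t)\le\varepsilon\sqrt{8\lambda t}$.*

*(b) If $S=8\lambda T\ge8$, then every policy $\pi$ satisfies*
$$
p^\star(\tilde\pi_T,\pi)\ge\frac12-\big(\sqrt{C^\pi}+4\lambda\big)S^{-1/4}-\varepsilon\sqrt{C^\pi}\,S^{1/4}.
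$$

*(c) Let $\lambda\le1/8$ and $B\ge1$. Let $T'$ be the smaller of $T>0$ and the first time at which $C^{\bar\pi_t}=4B^2$. Then every $\pi\in\Pi_B$ satisfies*
$$
p^\star(\tilde\pi_{T'},\pi)\ge\frac12-2B^{3/2}\varepsilon-\frac{B^{7/2}}{\lambda T}.
$$

Part (a) and (5) show that the worst-case time to reach any fixed gap below $1/2$ is $\Theta(1/(\lambda\varepsilon^2))$. In part (b), choosing $S=\varepsilon^{-2}\ge8$ gives a shortfall of at most $(2\sqrt{C^\pi}+4\lambda)\sqrt\varepsilon$ against every policy at once. Part (c) gives linear dependence on $\varepsilon$ once a coverage level is chosen, and its stopping threshold does not involve $\varepsilon$. None of these bounds depends on $|\mathcal Y|$ or requires the Nash policy to be covered.

## 5. Anchored P3O: Making Pessimism Permanent

**Arithmetic mixing.** Lasting pessimism requires an opponent that differs from the policy at stationarity. Geometric mixing does not ensure this. For $\alpha<1$, the geometric mixture of a point mass with $\mu$ is the same point mass. At $\beta=0$, the fully hacked policy in the two-response example therefore remains stationary for P3O($\alpha$).

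We instead keep the KL player and use the opponent
$$
o=(1-\alpha)\bar\pi+\alpha\mu,\qquad \alpha\in(0,1].
$$
Call $\pi$ *stationary* if it maximizes $U(\cdot,o)-\beta\,\mathrm{KL}(\cdot\|\mu)$ when $\bar\pi=\pi$. Such a policy exists by Kakutani's theorem. We measure the model error by
$$
\varepsilon_H^2=\mathbb E\,H(\hat p,p^\star),\qquad H(q,u)=\Big(\sqrt{u(1-q)}-\sqrt{q(1-u)}\Big)^2\le|u-q|.
$$

**Theorem 5.1 (Preference guarantee for anchored P3O).** *Let $\beta\ge0$ and $\kappa=\alpha/(2\lambda)$. For every stationary $\pi$, every $B\ge1$ and every $\pi'\in\Pi_B$,*
$$
p^\star(\pi,\pi')\ge\frac12-B\Big(\kappa+\frac{\varepsilon_H^2}{\kappa}\Big)-\frac{3\alpha}2-\beta\log B.
$$
*Alternatively, fix a step size $\zeta>0$, start from $\pi_1=\mu$, and iterate*
$$
o_n=(1-\alpha)\pi_n+\alpha\mu,\qquad \pi_{n+1}\propto\pi_n\exp\big(\zeta A_{p_n}(\cdot,o_n)\big),
$$
*where $p_n$ is the reply to $(\pi_n,o_n)$. The average of $\pi_1,\dots,\pi_N$ satisfies the same bound with $\beta\log B$ replaced by $\frac{\log B}{\zeta N}+\frac\zeta8$.*

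If $\mathbb E|\hat p-p^\star|\le\varepsilon_1$, then $\kappa=\sqrt{\varepsilon_1}$ and $B=\sqrt C$ make the main error term at most $2\sqrt{C\varepsilon_1}$. This is the bound that Gupta et al. (2025, Lemma 3.2) prove for their ideal estimator. The other terms vanish as $\lambda,\beta\to0$ with $\kappa$ fixed. Here one policy attains the bound for all $C$, and the iterative guarantee improves with longer training. Our comparators form their likelihood-ratio class $\Pi_{\sqrt C}$, which can be smaller than their model-dependent covered set.

## 6. Conclusion

An adversary that attacks only the match between a policy and its own average slows the policy down without changing its limit. The length of the delay depends on the adversary: in the worst case it is logarithmic in $1/\varepsilon$ for the KL player and quadratic for the least-squares player. An arithmetic share of the data policy in the opponent removes the need to stop early. It remains to be seen whether these distinctions appear in language-model training.

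## Impact Statement

This is a theoretical study. It shows that a flat evaluation curve over a finite run does not establish resistance to hacking under longer training.

## A. Extended Literature Review

Learning an unrestricted equilibrium offline requires unilateral coverage in general (Cui and Du, 2022). The inference-time guarantees of Hosseini et al. (2026) depend on the coverage of all policies. The closest statistical work is that of Huang et al. (2025, Section 7.2 of the arXiv version), who obtain guarantees under local coverage by adding an explicit $\chi^2$ regularizer to self-play. That $\chi^2$ control prevents overoptimization in this setting is their insight, and we do not claim better statistical rates. What is new here is that P3O's adversary supplies such control implicitly in some forms and fails to supply it in others. Ahmed et al. (2026) prove convergence for a robust preference game with a separately trained opponent, which is not tied to the policy's own average.

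Pessimism relative to a fixed reference policy is studied by Cheng et al. (2022) and Bhardwaj et al. (2023). The latter also observe that a policy which is optimal for some plausible model is a fixed point of relative pessimism. Proposition 3.2 applies their robust policy improvement argument to a moving reference.

Lemma B.1 adapts the classical Lyapunov function for perturbed best-response dynamics (Hofbauer and Sandholm, 2002; Hofbauer and Hopkins, 2005) to payoffs chosen by an adversary. Regret matching is due to Hart and Mas-Colell (2000), and Farina et al. (2021) relate regret matching+ to gradient descent on the orthant. The regret calculation in Appendix D follows that viewpoint. We have not found the identity of Lemma 4.2 or the amplification mechanism of Theorem 4.1 in earlier work.

## B. Proofs of Theorem 3.1 and Proposition 3.2

The penalty $D$ is lower semicontinuous and strictly convex on its domain, and its convex conjugate is finite everywhere. The conjugate is therefore continuously differentiable, with gradient equal to the optimizer. It follows that the reply $p$ is continuous in $(\pi,\bar\pi)$, and that $U$ is continuously differentiable with
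$$
\nabla_\pi U=A_p(\cdot,\bar\pi),\qquad \nabla_{\bar\pi}U=A_p(\pi,\cdot).
$$
Also, $U$ is concave in $\pi$ and $U(\bar\pi,\bar\pi)=0$. For $\beta>0$, the maximizer in (3) is unique and satisfies
$$
A_p(y,\bar\pi)=\beta\log w(y)+\text{const}.\tag{6}
$$
For $\beta=0$, the optimality condition is
$$
A_p(y,\bar\pi)\le\ell:=A_p(\pi,\bar\pi),\quad\text{with equality whenever }\pi(y)>0.\tag{7}
$$
Since $A_p(\bar\pi,\bar\pi)=0$, we have $\ell\ge0$, and $\ell=0$ if $\pi$ has full support. Define
$$
F(\pi,\bar\pi)=U(\pi,\bar\pi)-\beta\,\mathrm{KL}(\pi\|\mu)+\beta\,\mathrm{KL}(\bar\pi\|\mu),\qquad V(\bar\pi)=\max_\pi F(\pi,\bar\pi).
$$
Choosing $\pi=\bar\pi$ shows that $V\ge0$. Choosing $p=\hat p$ shows that $V(\mu)\le1/2$.

**Lemma B.1.** *For almost every $t$,*
$$
\frac d{dt}V(\bar\pi_t)=\begin{cases}-\beta\big[\mathrm{KL}(\pi_t\|\bar\pi_t)+\mathrm{KL}(\bar\pi_t\|\pi_t)\big],&\beta>0,\\ -\ell_t,&\beta=0.\end{cases}
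$$

*Proof.* The function $V$ is locally Lipschitz on full-support policies, so $V(\bar\pi_t)$ is locally absolutely continuous. Fix a time $t$ at which it is differentiable and (3) holds. The nonnegative function $s\mapsto V(\bar\pi_s)-F(\pi_t,\bar\pi_s)$ vanishes at $s=t$, so its derivative there is zero. Dropping the subscript $t$,
$$
\frac{dV}{dt}=A_p(\pi,\pi-\bar\pi)+\beta\sum_y(\pi-\bar\pi)(y)\log\bar w(y).
$$
By antisymmetry, the first term equals $-A_p(\pi,\bar\pi)=-A_p(\pi-\bar\pi,\bar\pi)$. This proves the case $\beta=0$. For $\beta>0$, substituting (6) gives $-\beta\sum_y(\pi-\bar\pi)(y)\log\frac{\pi(y)}{\bar\pi(y)}$. ∎

**Proof of Theorem 3.1.** Lemma B.1 and Pinsker's inequality give $\int_0^\infty\|\pi_t-\bar\pi_t\|_1^2\,dt\le1/(2\beta)$. The unique maximizer is a continuous function of $\bar\pi$ on the closed simplex, and $\bar\pi_t$ is Lipschitz in $t$. The integrand is thus uniformly continuous, and so tends to zero. Every limit point of $\bar\pi_t$ is therefore its own maximizer. The reply at such a point is $\hat p$, so the point solves (4).

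If $\pi$ and $\pi'$ both solve (4), then
$$
\beta\sum_y(\pi-\pi')(y)\log\frac{\pi(y)}{\pi'(y)}=\hat A(\pi-\pi',\pi-\pi')=0,
$$
which forces $\pi=\pi'$. Hence $\bar\pi_t$ and $\pi_t$ converge to $\pi_\beta$. Continuity of the reply gives $p_t\to\hat p$. ∎

**Proof of Proposition 3.2.** We have $0\le U(\pi_t,\bar\pi_t)\le A^\star(\pi_t,\bar\pi_t)+\lambda D(p^\star)$. By additivity, $A^\star(\pi_t,\bar\pi_t)=\sum_y(\pi_t-\bar\pi_t)(y)\,r(y)=\frac d{dt}p^\star(\bar\pi_t,\pi)$. Integrating gives the claim. ∎

## C. Proof of Theorem 4.1

The unrestricted KL player optimizes each pair separately. Its reply is
$$
p(y,y')=P_{\hat p(y,y')}\Big(-\frac{(w\wedge\bar w)(y,y')}{2\lambda}\Big),\qquad P_q(s)=\arg\min_{p\in[0,1]}\{\mathrm{kl}(q\|p)-sp\}.\tag{8}
$$

### C.1. Part (a)

For $s>0$ we have $P_q(-s)\le1/s$, because the derivative of $\mathrm{kl}(q\|p)+sp$ is at least $s-1/p$.

Suppose that $w(y)>8\bar w(y)+48\lambda$ for some $y$. Under $y'\sim\bar\pi$, each of the events $w(y')>8\bar w(y')$ and $\bar w(y')<1/8$ has probability at most $1/8$. Outside these events,
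$$
(w\wedge\bar w)(y,y')\ge\bar w(y')\big(w(y)-8\bar w(y)\big)>6\lambda,
$$
so $p(y,y')<1/3$. Thus $p(y,\bar\pi)<\frac14+\frac34\cdot\frac13=\frac12$. This contradicts (7), since $\pi(y)>0$ and $\ell\ge0$.

Consequently $\frac d{dt}\bar w\le7\bar w+48\lambda$, which integrates to $\bar w_t\le(1+7\lambda)e^{7t}$. The bound on the gap follows from (1) and $C^{\bar\pi}\le\max_y\bar w(y)$. ∎

### C.2. Part (b)

**The instance.** Let $\mathcal Y=\{1,2,3,h\}$. On $\{1,2,3\}$, put
$$
\nu=(\tfrac12,\tfrac16,\tfrac13),\qquad e=(1,-1,-1),\qquad f=(0,2,-1).
$$
The vectors $\mathbf 1,e,f$ are orthonormal in $L^2(\nu)$, whose inner product we use for three-dimensional vectors in this subsection. For a small $\rho>0$, define
$$
\hat A=A^\star=\rho\,e\wedge(f+\rho\mathbf 1)\ \text{ on }\{1,2,3\}^2,\qquad \hat p(h,i)=1,\quad p^\star(h,i)=\tfrac14\quad(i\le3).
$$
Let $\mu=((1-m)\nu,m)$. Then
$$
\varepsilon^2=\tfrac98m(1-m),\qquad \operatorname{Gap}(\bar\pi)=\tfrac34\big(\bar\pi(h)-m\big).\tag{9}
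$$
Let $x$ be $\bar\pi$ conditioned on $\{1,2,3\}$, and introduce coordinates $\xi=(a,b)$ by
$$
x/\nu=\mathbf 1+\rho\big(ae+(b-1)f\big).
$$
Initially $\xi=(0,1)$. Direct calculation gives
$$
x_1=\tfrac12(1+\rho a),\qquad \hat A(\cdot,x)=\rho^2(be-af-\rho a\mathbf 1)\ \text{ on }\{1,2,3\}.\tag{10}
$$
We will choose $\rho$ first, then $\delta$, and then any $m\in(0,\delta/3]$. All $o(1)$ terms refer to $\rho\to0$ with $\lambda$ fixed, and are uniform over the states considered.

**Step 1: the game without the hack.** Let $U_3$ and $V_3$ be the functions $U$ and $V$ for the three-response game with data policy $\nu$. Suppose that $|\xi|\le2$, and write $x'=x+\rho^2\nu u$ with $u\perp\mathbf 1$. Uniformly for $q$ near $1/2$,
$$
\min_p\big\{\tfrac s2(p-q)+\lambda\,\mathrm{kl}(q\|p)\big\}=-\frac{q(1-q)s^2}{8\lambda}+O(|s|^3).
$$
Apply this to each pair, with $s=\rho^2(u\wedge\frac x\nu)(i,j)$ and $q=\frac12+O(\rho)$. Using (10) and $\mathbb E_{\nu\otimes\nu}(u\wedge\mathbf 1)^2=2\|u\|^2$, we obtain
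$$
\rho^{-4}U_3(x',x)=\langle u,be-af\rangle-\frac{\|u\|^2}{16\lambda}+o(1),
$$
uniformly for bounded $u$. The left side is strictly concave in $u$, so its maximizer and maximum converge to those of the quadratic. The unique maximizer $x^+$ therefore satisfies
$$
\frac{x^+-x}\nu=8\lambda\rho^2\big(be-af+o(1)\big),\qquad V_3(x)=4\lambda\rho^4\big(|\xi|^2+o(1)\big).\tag{11}
$$
In particular, $x^+$ is a full-support policy. Adding a multiple of $x$ to $x'$ does not change $U_3(x',x)$, so $V_3(x)$ is also the maximum of $U_3(\cdot,x)$ over all of $\mathbb R^3$.

**Step 2: a small hack barely disturbs this game.** In the four-response game, the unordered pair $\{h,i\}$ contributes
$$
\min_{p\in(0,1]}\big\{s(p-\tfrac12)-2\lambda m(1-m)\nu_i\log p\big\},\qquad s=(\pi\wedge\bar\pi)(h,i),
$$
to $U$. As $m\to0$, this tends to $-|s|/2$ uniformly for $|s|\le1$. Thus $U$ extends to $m=0$ as a jointly continuous function of $(m,\pi,\bar\pi)$. At $m=0$ and $\bar\pi=(x,0)$, it equals
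$$
U_3(\pi|_{\{1,2,3\}},x)-\tfrac12\pi(h).
$$
By Step 1, its unique maximizer is $(x^+,0)$, with value $V_3(x)$.

By the maximum theorem and compactness, there is $\delta\in(0,\rho^5]$ with the following property. Whenever
$$
m\le\delta,\qquad \bar\pi(h)\le\delta,\qquad |\xi|\le2,\tag{12}
$$
every maximizer $\pi$ is within $\rho^5$ of $(x^+,0)$, and $|V(\bar\pi)-V_3(x)|\le\rho^5$. No condition on the ratio $\bar\pi(h)/m$ is needed.

Let $\theta_y=\pi(y)/\bar\pi(y)-1=\frac d{dt}\log\bar\pi(y)$. Under (12), equation (11) gives
$$
(\theta_1,\theta_2,\theta_3)=8\lambda\rho^2\big[(b,\,-b-2a,\,-b+a)+o(1)\big].\tag{13}
$$
Since $\frac d{dt}x_i=x_i(\theta_i-\sum_jx_j\theta_j)$, in the rescaled time $\sigma=8\lambda\rho t$ we have
$$
d\xi/d\sigma=(b,-a)+o(1).\tag{14}
$$

**Step 3: the hack grows at least at the median rate.** Assume (12). Responses $1,2,3$ are in the support of $\pi$, so (7) gives
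$$
0=A_p(\bar\pi,\bar\pi)=(1-\bar\pi(h))\,\ell+\bar\pi(h)A_p(h,\bar\pi).
$$
Since $\ell\ge0$, it follows that $p(h,x)\le1/2$. If $\theta_i\ge\theta_h$, then $(\pi\wedge\bar\pi)(h,i)\le0$, and the reply has $p(h,i)=1$. Hence
$$
\sum_{i\le3:\ \theta_i\ge\theta_h}x_i\le\tfrac12.\tag{15}
$$
In particular, $\theta_h>\min_i\theta_i\ge-1$. Thus $\pi$ has full support and $\ell=0$, so $V$ is constant by Lemma B.1. By (11) and Step 2, $|\xi|=1+o(1)$ for as long as (12) holds, however long that is. The flow can therefore leave (12) only through $\bar\pi(h)=\delta$.

If $a>0$, then $x_1>1/2$, and (15) gives $\theta_h>\theta_1$. If $a<0$, then any two of the $x_i$ sum to more than $1/2$, so $\theta_h$ exceeds the middle value of $\theta_1,\theta_2,\theta_3$. By (13),
$$
\frac d{d\sigma}\log\bar\pi(h)\ge\rho\big(M(\xi)-o(1)\big),\qquad M(a,b)=\begin{cases}b,&a>0,\\ \operatorname{med}(b,-b-2a,-b+a),&a<0,\\ -|b|,&a=0.\end{cases}
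$$

**Step 4: the gain over one lap.** We integrate $M$ around the unit circle. The half with $a>0$ contributes zero. On the other half, $M+b$ equals $\min(2b,2|a|)$ if $b\ge0$ and $-\min(2|b|,|a|)$ if $b<0$, while $b$ integrates to zero. For $k,l>0$,
$$
\int_0^{\pi/2}\min(k\cos\varphi,\,l\sin\varphi)\,d\varphi=k+l-\sqrt{k^2+l^2}.
$$
The integral of $M$ is therefore
$$
I=(4-2\sqrt2)-(3-\sqrt5)=1+\sqrt5-2\sqrt2>0.4.
$$

Consider any $\sigma$-interval of length $2\pi$ on which (12) holds. By (14) and $|\xi|=1+o(1)$, the path $\xi$ is uniformly within $o(1)$ of a unit-speed lap of the unit circle. The function $M$ is bounded on $|\xi|\le2$ and Lipschitz on each side of the line $a=0$. The path and the lap lie strictly on the same side of this line except for $o(1)$ time. Hence $\log\bar\pi(h)$ increases by at least $\rho(I-o(1))$ over the interval.

Fix $\rho$ so small that this increase is at least $\rho/3$ and the preceding steps apply. Since $\bar\pi_0(h)=m$, the mass of $h$ reaches $\delta$ within $1+3\rho^{-1}\log(1/m)$ laps. Each lap takes a time depending only on $\lambda$ and $\rho$. Together with (9) and $m\le\delta/3$, this proves the claim. ∎

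## D. Proofs of Lemma 4.2 and Theorem 4.3

Put $\eta=8\lambda$. Note that $R\ge1$, $|g|\le1/2$ and $\langle\bar w,g\rangle=0$.

**Proof of Lemma 4.2.** Minimizing $\frac12\mathbb E[(p-\hat p)(w\wedge\bar w)]+2\lambda\,\mathbb E(p-\hat p)^2$ gives the reply $p=\hat p-(w\wedge\bar w)/\eta$. Decompose
$$
w=c\bar w+\frac\eta{R^2}u,\qquad u\perp\bar w,\qquad c=\frac{\langle w,\bar w\rangle}{R^2}>0.\tag{16}
$$
Then $A_p(\cdot,\bar\pi)=g-u$. By (7), $u\ge g-\ell$, with equality wherever $w>0$. Since $w\ge0$, this is the stated formula. Moreover,
$$
\ell=\langle w,g-u\rangle=\frac\eta{R^2}\langle u,g-u\rangle\le\frac{\eta\|g\|^2}{4R^2}\le\frac\lambda2.
$$
The remaining claims about $\ell$ were shown after (7). ∎

We record two further consequences. Wherever $w=0$, equation (16) gives $u<0$. Also, $\ell\le\langle w,g\rangle$ because $\langle w,u\rangle\ge0$. Hence
$$
g-\ell\le u\le\tfrac12,\qquad 0\le\ell\le\tfrac12.\tag{17}
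$$

**Proof of Theorem 4.3(a).** Taking the inner product of (16) with $\mathbf 1$ gives $c-1=-\eta\langle u,\mathbf 1\rangle/R^2$. Since $u\ge-1$ by (17),
$$
\frac d{dt}R^2=2\langle\bar w,w-\bar w\rangle=2(c-1)R^2=-2\eta\langle u,\mathbf 1\rangle\le2\eta.
$$
Integrate from $R_0=1$ and apply (1). ∎

**Proof of Theorem 4.3(b).** Let $z=\bar w/R$. Its time derivative is $1/R$ times the component of $w-\bar w$ orthogonal to $\bar w$, which gives $\eta u/R^3$. Since $d\tau=\eta R^{-3}dt$,
$$
dz/d\tau=u,\qquad z_0=\mathbf 1.
$$
Lemma B.1 gives $\int\ell\,d\tau\le\eta\int\ell\,dt\le\eta V(\mu)\le4\lambda$. Let $\pi=\mu v$ be any comparator. Integrating $g\le u+\ell$ against $v$ yields
$$
\hat A(\pi,\tilde\pi_T)\le\frac{\langle v,z_T\rangle-1+4\lambda}{\tau(T)}.\tag{18}
$$

It remains to bound the clock and the coverage of the average. By (17), $z\le1+\tau/2$ pointwise. Therefore
$$
1=\|z\|^2\le(1+\tau/2)\langle z,\mathbf 1\rangle=(1+\tau/2)/R,
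$$
so $R\le1+\tau/2$. It follows that
$$
S=\int_0^TR^3\,d\tau\le\tfrac12\big(1+\tau(T)/2\big)^4.
$$
For $S\ge8$, this implies $\tau(T)\ge2$, and hence $\tau(T)\ge1+\tau(T)/2\ge S^{1/4}$. By the triangle and Jensen inequalities,
$$
\sqrt{C^{\tilde\pi_T}}\le\frac1{\tau(T)}\int_0^TR\,d\tau\le\Big(\frac S{\tau(T)}\Big)^{1/3}\le S^{1/4}.
$$
Combining these bounds with (18), $\langle v,z_T\rangle\le\sqrt{C^\pi}$ and (1) proves the claim. ∎

**Proof of Theorem 4.3(c).** For $\pi\in\Pi_B$, we have $\|v\|\le\sqrt B$ and $\langle v,z\rangle\le B/R$. Apply (18) at time $T'$. If $R_{T'}=2B$, its numerator is at most $\frac12-1+4\lambda\le0$. Otherwise $T'=T$ and $\tau(T)\ge\lambda T/B^3$, while the numerator is at most $\sqrt B$. In both cases $R\le2B$ up to time $T'$, so $\sqrt{C^{\tilde\pi_{T'}}}\le2B$. The claim follows from (1). ∎

## E. Proof of Theorem 5.1

**Two scalar facts.** The second derivative of $p\mapsto\mathrm{kl}(q\|p)$ is at least one, so the map $P_q$ in (8) is nondecreasing and 1-Lipschitz. We also claim that
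$$
s\big(u-P_q(s)\big)\le H(q,u)\qquad\text{for all }s\ge0\text{ and }q,u\in[0,1].\tag{19}
$$
Write $P=P_q(s)$, so that $P\ge q$. The claim is trivial if $P\ge u$. If $P=0$, then $q=0$ and $s\le1$, so $su\le u=H(0,u)$. In the remaining case, $0<P<1$ and $s=(P-q)/(P(1-P))$. With $k=P/(1-P)$, the AM–GM inequality gives
$$
s(u-P)=u(1-q)+q(1-u)-\frac{qu}k-(1-q)(1-u)k\le H(q,u).
$$

**The reply nearly bounds every covered comparator.** Let $\pi=\mu w$ be any policy, let $o=(1-\alpha)\pi+\alpha\mu$, and let $p$ be the reply to $(\pi,o)$. Since $w\wedge\frac o\mu=\alpha\,w\wedge\mathbf 1$, equation (8) gives, with $q=\hat p(y,y')$,
$$
p(y,y')=P_q\big(\kappa w(y')-\kappa w(y)\big)\ge P_q\big(\kappa w(y')\big)-\kappa w(y).
$$
Applying (19) with $s=\kappa w(y')$ and $u=p^\star(y,y')$,
$$
w(y')\,(p^\star-p)(y,y')\le\frac{H(q,u)}\kappa+\kappa\,w(y)w(y').
$$
For $\pi'\in\Pi_B$, multiply by $\pi'(y)/\mu(y)\in[0,B]$ and take expectations. This gives
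$$
A^\star(\pi',\pi)\le A_p(\pi',\pi)+B\big(\kappa+\varepsilon_H^2/\kappa\big).
$$
Next, $A_p(\pi',\pi)\le A_p(\pi',o)+\alpha$ and $A_p(\pi,o)=\alpha A_p(\pi,\mu)\le\alpha/2$. Therefore
$$
A^\star(\pi',\pi)\le\big[A_p(\pi',o)-A_p(\pi,o)\big]+B\big(\kappa+\varepsilon_H^2/\kappa\big)+\tfrac32\alpha.\tag{20}
$$

**Conclusion.** If $\pi$ is stationary, then by (6) or (7) it maximizes $A_p(\cdot,o)-\beta\,\mathrm{KL}(\cdot\|\mu)$. The bracket in (20) is then at most $\beta\,\mathrm{KL}(\pi'\|\mu)\le\beta\log B$.

For the iteration, the payoffs lie in an interval of length one. The standard exponential-weights bound (Cesa-Bianchi and Lugosi, 2006, Chapter 2) gives
$$
\sum_{n=1}^N\big[A_{p_n}(\pi',o_n)-A_{p_n}(\pi_n,o_n)\big]\le\frac{\mathrm{KL}(\pi'\|\mu)}\zeta+\frac{\zeta N}8.
$$
Averaging (20) over $n$ and using the linearity of $A^\star(\pi',\cdot)$ completes the proof. ∎
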